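# Sparsity Limits of the Inverse-Dynamics Hessian in Minimal Coordinates for Generic Revolute Chains

Claude

*Autonomous unpublished manuscript*

**Abstract—** Second-order trajectory optimization needs the Hessian of inverse dynamics. For a serial chain of $N$ bodies, current analytical algorithms fill in order $N^3$ entries for the full tensor, and order $N^2$ for its contraction with a multiplier. These counts refer to joint angles. This paper asks how far any other choice of minimal coordinates can reduce them. The results hold for almost every fixed-base serial revolute chain with $N\ge12$. Near each configuration, the least number of structural nonzeros in the contracted Hessian is $\Theta(\sum\ell^2)$, where $\ell$ ranges over the lengths of the maximal runs of consecutive joint axes parallel to a common plane. When the runs have bounded length, explicit local coordinates reduce even the full tensor to $\Theta(N)$ entries, whether or not the Jacobian is singular. When all axes are parallel to one plane, as at the Denavit–Hartenberg zero pose, the optimum for the full tensor is $\Theta(N^2)$. The lower bound comes from the curvature of the mass metric and applies to all smooth coordinates, including those tailored to the link inertias.

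## I. Introduction

Optimization methods such as Differential Dynamic Programming (DDP) [1] use second-order (SO) partial derivatives of the dynamics. The number of nonzero entries in these derivatives limits how quickly they can be computed, stored, and passed to a solver.

Singh, Russell, and Wensing [2], [3] gave closed-form SO partials of inverse dynamics (ID) for a tree of $N$ bodies and depth $d$, with an $\mathcal O(Nd^2)$ algorithm. A solver often needs only the Hessian of $\lambda^\top\tau$, where $\tau$ is the generalized force and $\lambda$ a multiplier. Singh, Nganga, and Wensing [4] compute this contracted Hessian in $\mathcal O(Nd)$, and Cărămizaru et al. [5] also compute it directly. The zeros exploited by these methods come from branching, as do those of the mass matrix [6]. A serial chain has no branches, and its counts are $N^3$ and $N^2$.

Maximal coordinates give equations of linear size, at the price of redundant variables and constraints [7], [8]. Among minimal descriptions, coordinates with a constant mass matrix exist only when the Riemann curvature vanishes [9]. Jain and Rodriguez [10] diagonalize the mass matrix with non-integrable generalized speeds, but Coriolis terms remain. To our knowledge, it has not been asked how sparse the SO derivatives can be in the best minimal coordinates.

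This paper answers that question for generic fixed-base serial revolute chains. For the contracted Hessian, the optimum is found at every configuration, up to absolute constants. For the full tensor, it is found in the two extreme cases and bounded in between. The answer depends only on the directions of the joint axes. In particular, minimal coordinates with $\mathcal O(N)$ nonzeros exist near almost every configuration, but they cannot cover the configuration space.

The constructions start from two familiar ideas. One is to describe a segment of a chain by the poses of its ends, as in polymer ring closure [11] and divide-and-conquer dynamics [12]. The other is the augmented-body form of the kinetic energy [13]. End poses fail as coordinates at Jacobian singularities, and we repair this by mixing them with moments of the outboard mass. The lower bound uses the Gauss equation, in the spirit of Moore's work on immersed Riemannian products [14].

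Sec. II reviews the dynamics, and Sec. III states the result. Secs. IV and V prove the upper and lower bounds, with three rank conditions verified in the appendices. Sec. VI discusses computational cost.

## II. Rigid-Body Dynamics Background

**Connectivity:** We consider a fixed-base serial chain with $N$ revolute joints and joint angles $q$. Link $j$ follows joint $j$, and consecutive axes are not parallel. Each link has a positive definite $4\times4$ pseudo-inertia [15], meaning that its mass is not confined to a plane. Gravity is any constant vector $g$.

**Notation:** Cartesian vectors are expressed in the ground frame. Joint $j$ has unit axis $z_j$ through a material point $p_j$, and $p_{N+1}=p_N$. Link $j$ has orientation $R_j$, angular velocity $\omega_j$, mass $m_j$, center of mass $c_j$, and central rotational inertia $J_j$. We set $R_0=\mathbf 1$. The first moment of the bodies beyond joint $j$ is

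$$h_j=\sum_{i\ge j}m_i(c_i-p_j),\qquad h_{N+1}=0 .$$

Both $l_j=p_{j+1}-p_j$ and $\mu_j=h_j-h_{j+1}=m_j(c_j-p_j)+(\sum_{i>j}m_i)\,l_j$ are fixed in link $j$.

**Dynamics:** A point of link $j$ is located at $p_1+\sum_{i<j}l_i$ plus a vector fixed in that link. Squaring its velocity and integrating gives the kinetic and potential energies [13]

$$T=\sum_j\tfrac12\,\omega_j^\top\hat J_j\,\omega_j+\sum_{i<j}\dot l_i\cdot\dot\mu_j,\qquad V=-g\cdot h_1+\text{const}. \tag{1}$$

Here $\hat J_j$ is the rotational inertia about $p_j$ of link $j$, with all outboard mass lumped at $p_{j+1}$.

**Generic chains:** A *placement* is a list of the $z_j$, $p_j$, and link inertias in the ground frame. Placements form an open subset $\mathcal P$ of $(S^2\times\mathbb R^3\times\mathbb R^{10})^N$, and turning the joints defines an action of the $N$-torus on $\mathcal P$. A chain is specified by its placement at $q=0$. "Almost every chain" excludes a set of measure zero in $\mathcal P$.

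A semialgebraic map does not increase dimension [16, Sec. 2.8]. This gives the following rule.

**(G)** If a semialgebraic subset of $\mathcal P$ has codimension greater than $m$ and is preserved by all but $m$ of the joints, then almost every chain avoids it at every configuration.

## III. Sparsity of the Second-Order Derivatives of ID

### A. Preliminaries

A *chart* at $q_0$ is any system $y=(y_1,\dots,y_N)$ of smooth coordinates on a neighborhood of $q_0$. It may depend on the geometry and inertias of the chain. In a chart, ID is

$$\tau_i(y,\dot y,\ddot y)=\frac{d}{dt}\frac{\partial L}{\partial\dot y_i}-\frac{\partial L}{\partial y_i},\qquad L=T-V .$$

An ordered triple $(i,a,b)$ is *active* if $\partial^2\tau_i/\partial u_a\partial w_b$ is not identically zero for some $u,w\in\{y,\dot y,\ddot y\}$. An ordered pair $(a,b)$ is *coupled* if some $(i,a,b)$ is active. Active triples index the structural nonzeros of the tensors of Ref. [2], and coupled pairs index those of the contracted Hessian.

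Let $Z(q_0)$ be the least number of active triples over all charts at $q_0$, and $P(q_0)$ the least number of coupled pairs. Then $P\le Z$.

Suppose $L=\sum_kL_k$, where $L_k$ involves only the coordinates in a set $\mathcal I_k$ and their rates. Each active triple then lies within one $\mathcal I_k$, so

$$P\le\sum_k|\mathcal I_k|^2,\qquad Z\le\sum_k|\mathcal I_k|^3. \tag{2}$$

One can also use generalized speeds $v$, with $\dot q=\sum_av_aX_a(q)$ for a smooth frame of vector fields $X_1,\dots,X_N$. For a frame, we call $(a,b)$ coupled if $\partial^2\tau/\partial v_a\partial v_b$ or the Lie bracket $[X_a,X_b]$ is not identically zero.

A *run* is a maximal set of consecutive joints whose directions $z_j$ lie in one plane. Each pair of consecutive joints belongs to exactly one run. With $\ell$ the number of joints in a run, define

$$\sigma_2(q)=\sum_{\text{runs}}\ell^2,\qquad \sigma_3(q)=\sum_{\text{runs}}\ell^3 .$$

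Both sums are at least $N$. A configuration with a single run is called *flat*.

The directions $z_{j-1},z_j,z_{j+1}$ are coplanar exactly when the Denavit–Hartenberg angle of joint $j$ is $0$ or $\pi$. Hence every chain has flat configurations, while at almost every configuration all runs have length two.

### B. Main result

**Theorem 1.** *There are absolute constants $C_1,C_2>0$ with the following property. For every $N\ge12$ and almost every fixed-base serial revolute chain with $N$ joints, at every configuration $q_0$:*

*(a) $C_1\sigma_2\le P\le C_2\sigma_2$. The lower bound also holds for the coupled pairs of every smooth frame near $q_0$.*

*(b) $C_1\sigma_2\le Z\le C_2\sigma_3$. In particular, $Z=\Theta(N)$ when the runs have bounded length.*

*(c) If $q_0$ is flat, then $C_1N^2\le Z\le C_2N^2$.*

For such a chain, any collection of charts covering the configuration space therefore includes one with at least $C_1N^2$ coupled pairs.

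## IV. Sparse Minimal Coordinates

### A. Mixing positions and first moments

Choose $0=a_0<a_1<\dots<a_K=N$, and group the joints into blocks $B_k=\{a_{k-1}+1,\dots,a_k\}$. Superscripts denote quantities at the cuts:

$$R^k=R_{a_k},\qquad p^k=p_{a_k+1},\qquad h^k=h_{a_k+1}.$$

The quantities $R^0$, $p^0$, and $h^K$ are constant. Put $\Delta p^k=p^k-p^{k-1}$ and $\Delta h^k=h^{k-1}-h^k$, which are the sums of $l_j$ and of $\mu_j$ over $B_k$. Eq. (1) becomes

$$T=\sum_kT_k+\sum_{i<k}\Delta\dot p^i\cdot\Delta\dot h^k,\qquad V=-\sum_kg\cdot\Delta h^k+\text{const}, \tag{3}$$

where $T_k$ collects the terms internal to block $k$. Each of $T_k$, $\Delta p^k$, and $\Delta h^k$ depends only on $R^{k-1}$, the angles $q_{B_k}$, and their rates.

Let $\Pi$ be a constant orthogonal projection of $\mathbb R^3$, and let $\Pi^\perp=\mathbf 1-\Pi$. Define the $6\times|B_k|$ matrix

$$G_k=\begin{bmatrix}z_j\\ \Pi(z_j\times p_j)+\Pi^\perp(z_j\times h_j)\end{bmatrix}_{j\in B_k}. \tag{4}$$

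For $\Pi=\mathbf 1$, this is the Jacobian of the block up to signs. Other choices replace some of its rows by rows of the linear momentum matrix.

**Proposition 2.** *For any chain, if every $G_k$ has rank 6 at $q_0$, then there is a chart at $q_0$ in which $L=\sum_kL_k$ with $|\mathcal I_k|\le|B_k|+6$.*

*Proof.* For $j\in B_k$,

$$\frac{\partial R^k}{\partial q_j}=(z_j\times)R^k,\quad \frac{\partial\Delta p^k}{\partial q_j}=z_j\times(p^k-p_j),\quad \frac{\partial\Delta h^k}{\partial q_j}=z_j\times(h_j-h^k).$$

Thus the Jacobian of $q_{B_k}\mapsto(R^k,\Pi\Delta p^k,\Pi^\perp\Delta h^k)$ is row-equivalent to $G_k$. Append $|B_k|-6$ of the block's joint angles, denoted $\theta^k$, to make it invertible. Describe each $R^k$ by three local coordinates on $SO(3)$. By the implicit function theorem, $q_{B_k}$ is a smooth function of the $|B_k|+6$ numbers

$$R^{k-1},\ R^k,\ \Pi p^{k-1},\ \Pi p^k,\ \Pi^\perp h^{k-1},\ \Pi^\perp h^k,\ \theta^k. \tag{5}$$

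The map from $q$ to the $N$ numbers

$$y=\big(R^k,\ \Pi p^k,\ \Pi^\perp h^{k-1},\ \theta^k\big)_{k=1}^K$$

therefore has a smooth left inverse, so it is a chart.

Split each cross term of Eq. (3) into its $\Pi$ and $\Pi^\perp$ parts. Sum the first part toward the base and the second toward the tip:

$$\sum_{i<k}\Delta\dot p^i\cdot\Delta\dot h^k=\sum_k\Big(\Pi\dot p^{k-1}\cdot\Delta\dot h^k+\Delta\dot p^k\cdot\Pi^\perp\dot h^k\Big).$$

The $k$-th summand involves only the quantities in (5) and their rates. The same holds for $T_k$ and $g\cdot\Delta h^k$. ∎

### B. Upper bound at every configuration

A left null vector of $G_k$ gives a solution $(\gamma,\alpha,\beta)$ of

$$\gamma\cdot z_j+\alpha\cdot(z_j\times p_j)+\beta\cdot(z_j\times h_j)=0 \tag{6}$$

for all $j\in B_k$, with $\alpha=\Pi\alpha$ and $\beta=\Pi^\perp\beta$. The next lemma is proved in App. A.

**Lemma 3.** *For almost every chain, at every configuration and for any 13 consecutive joints, the pairs $(\alpha,\beta)\in\mathbb R^6$ that solve Eq. (6) on those joints for some $\gamma$ form a space of dimension at most one.*

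*Proof of the upper bounds in Theorem 1(a), (b).* Starting at the base, take each block to be the shortest interval of at least 13 joints whose directions span $\mathbb R^3$ at $q_0$. Merge any remainder into the last block. If no block can be formed, then $N=12$ or $q_0$ is flat, and joint angles already satisfy the bounds.

Take $\Pi=\mathbf 1-nn^\top$ for a unit vector $n$. If $G_k$ has rank below 6, then Eq. (6) has a nonzero solution with $\alpha\perp n$ and $\beta\parallel n$. Since the $z_j$ span $\mathbb R^3$, we have $(\alpha,\beta)\ne0$. By Lemma 3, this pair is determined up to scale by the block, independently of $n$. Hence $n$ lies on one great circle or in one antipodal pair. Choose $n$ outside these sets for all $k$, so that Proposition 2 applies.

Before merging, each block or remainder either has at most 13 joints, or lies within a run once its last joint is removed. These pieces are disjoint, and there are at most $N$ of them. It follows that $\sum_k(|B_k|+6)^2=\mathcal O(\sigma_2)$ and $\sum_k(|B_k|+6)^3=\mathcal O(\sigma_3)$. Eq. (2) completes the proof. ∎

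### C. Upper bound at flat configurations

Let $q_0$ be flat, with all axes perpendicular to a unit vector $n$. No joint rate produces rotation about $n$ at $q_0$, so link orientations cannot serve as coordinates. We use the invariance of $T$ under that rotation instead.

Fix a partition into blocks of 7 to 13 joints. Express $n$ and $h^k$ in the frame of the cut link, as $\hat n^k=(R^k)^\top n$ and $\hat h^k=(R^k)^\top h^k$. Near $q_0$, write

$$R^k=\mathrm{Rot}(n,\psi^k)\,Q_k(\hat n^k),\qquad\psi^0=0,$$

where $Q_k(\hat n)$ is a smooth choice of rotation taking $\hat n$ to $n$. Both $\hat n^k$ and $\phi_k=\psi^k-\psi^{k-1}$ are functions of $(\hat n^{k-1},q_{B_k})$. Likewise, $\hat h^{k-1}$ is a function of $(q_{B_k},\hat h^k)$.

By Eq. (3), $T=\sum_k(T_k+\Delta\dot p^k\cdot\dot h^k)$. The $k$-th summand is quadratic in the rates of $(R^{k-1},q_{B_k},\hat h^k)$. It is unchanged when a constant is added to $\psi^{k-1}$, so it has the form

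$$\tfrac12A_k(\dot\psi^{k-1})^2+E_k\dot\psi^{k-1}+T_k'.$$

Here $A_k$ is a function of $(\hat n^{k-1},q_{B_k},\hat h^k)$, while $E_k$ and $T_k'$ also depend on the rates of these variables. Define $\Lambda^k=\sum_{i>k}A_i$. This is the moment of inertia of the outboard bodies about the line through $p^k$ along $n$. Substituting $\psi^{k-1}=\sum_{i<k}\phi_i$ gives

$$T=\sum_kT_k'+\sum_{i<k}\dot\phi_iE_k+\tfrac12\sum_{i,k}\Lambda^{\max(i,k)}\dot\phi_i\dot\phi_k. \tag{7}$$

The rank condition needed here is also proved in App. A.

**Lemma 4.** *For almost every chain, at every flat configuration, each map $q_{B_k}\mapsto(\hat n^k,\hat h^{k-1},A_k)\in S^2\times\mathbb R^3\times\mathbb R$ has rank 6.*

*Proof of the upper bound in Theorem 1(c).* Append joint angles $\theta^k$ as before. Since $A_k=\Lambda^{k-1}-\Lambda^k$, the angles $q_{B_k}$ are smooth functions of

$$\hat n^{k-1},\ \hat n^k,\ \hat h^{k-1},\ \hat h^k,\ \Lambda^{k-1},\ \Lambda^k,\ \theta^k .$$

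The quantities $\hat n^0$, $\hat h^K$, and $\Lambda^K$ are constant. Hence $y=(\hat n^k,\hat h^{k-1},\Lambda^{k-1},\theta^k)_{k=1}^K$ is a chart. Each of the $\mathcal O(N^2)$ terms of Eq. (7) involves at most two of the lists above, and so at most 38 coordinates. The potential $-g\cdot\hat h^0$ is linear in $y$. Eq. (2) gives $Z=\mathcal O(N^2)$. ∎

### D. Spherical joints

The quadratic cost is not shared by all joint types. Consider a chain of spherical joints centered at points $p_j$, with $l_j\ne0$ for $j<N$. Assume that no two consecutive links $j,j+1<N$ satisfy $\mu_j=\rho l_j$ and $\mu_{j+1}=\rho l_{j+1}$ with the same $\rho$. This holds, for example, if each center of mass lies strictly between its two joints. Such a chain has a chart with $\mathcal O(N)$ active triples at *every* configuration, including the fully stretched one.

To see this, model each joint locally by three revolute joints with independent axes and massless intermediate links. The proof of Proposition 2 allows such links. For $N\ge3$, use blocks of three to five spherical joints and $\Pi=\mathbf 1-nn^\top$, with $n$ generic. Eq. (6) becomes $\gamma+p_j\times\alpha+h_j\times\beta=0$ at each joint. Taking differences gives $l_j\times\alpha=\mu_j\times\beta$ for two consecutive links.

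If $\beta=0$, then $\alpha\parallel l_j$ and $\alpha\perp n$, so $\alpha=\gamma=0$. Otherwise, scale so that $\beta=n$. Then $n\cdot(l_j\times\mu_j)=0$, which for generic $n$ forces $\mu_j=\rho_jl_j$ and $\alpha-\rho_jn\parallel l_j$. Hence $(\rho_j-\rho_{j+1})n\in\mathrm{span}(l_j,l_{j+1})$, which fails for generic $n$. So every $G_k$ has rank 6.

## V. A Lower Bound for All Coordinates

The argument has two parts. A coordinate coupled to few others can rotate only a few links. Near a long run, however, the links must be rotated by many coordinates.

### A. Preliminaries

Consider vector fields that are affine on each link, with the inner product

$$\langle\zeta,\zeta'\rangle=\sum_j\langle\zeta,\zeta'\rangle_j,\qquad \langle\zeta,\zeta'\rangle_j=\int_{\text{link }j}\zeta\cdot\zeta'\,dm .$$

The positions $x$ of the material points embed the configuration space in this Euclidean space, and the induced metric is the mass matrix. The tangent vector $r_k=\partial x/\partial q_k$ equals $z_k\times(x-p_k)$ on links $j\ge k$ and zero on the others. Also, $\partial r_k/\partial q_i=z_i\times r_k$ for $i\le k$.

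Let $\Omega_j(u)=\sum_{k\le j}z_ku_k$ be the angular velocity of link $j$ under joint rates $u$. The second derivative of the embedding is the symmetric bilinear map

$$W(u,v)=\sum_kw_k\times r_k,\qquad w_k=\Omega_{k-1}(u)\,v_k+\Omega_k(v)\,u_k. \tag{8}$$

Write $W^\perp$ for its component orthogonal to all $r_k$. Let $\nabla$ be the Levi-Civita connection of the mass metric, with curvature $\mathcal R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. The Gauss equation [17, Ch. 6] states that

$$\langle\mathcal R(u,v)e,f\rangle=\langle W^\perp(v,e),W^\perp(u,f)\rangle-\langle W^\perp(u,e),W^\perp(v,f)\rangle. \tag{9}$$

In any frame, $\tau_i=\langle\nabla_{\dot q}\dot q+\operatorname{grad}V,X_i\rangle$. Therefore

$$\frac{\partial^2\tau_i}{\partial v_a\partial v_b}=\langle\nabla_{X_a}X_b+\nabla_{X_b}X_a,\ X_i\rangle .$$

Since $\nabla_{X_a}X_b-\nabla_{X_b}X_a=[X_a,X_b]$, every uncoupled pair satisfies

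$$\nabla_{X_b}X_a\equiv0. \tag{10}$$

This includes charts, for which $X_a=\partial/\partial y_a$.

### B. Local test motions

For $s\le N-3$, let $t^s$ be the vector of joint rates supported on joints $s,\dots,s+3$ whose entries are the signed $3\times3$ minors of $[z_s\ z_{s+1}\ z_{s+2}\ z_{s+3}]$. Then $\sum_kz_kt^s_k=0$, so $t^s$ rotates only links $s,s+1,s+2$. Eq. (8) gives

$$W(t^s,t^j)=0\qquad(|s-j|\ge4). \tag{11}$$

For arbitrary rates $e$, the only nonzero coefficients in $W(e,t^s)$ are

$$w_s=\Omega_s(e)\,t^s_s,\qquad w_k=\Omega_{k-1}(e)\,t^s_k+\Omega_k(t^s)\,e_k\quad(s<k\le s+3). \tag{12}$$

Since $\Omega_{s+3}(t^s)=0$, they depend only on $\eta=(\Omega_s(e),e_{s+1},e_{s+2})\in\mathbb R^5$. Let $W_s(\eta)$ denote the resulting linear function on $\mathbb R^5$.

Below, $S$ is any one of the 12 residue classes modulo 12 in $\{1,\dots,N-11\}$. The next lemma is proved in App. B.

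**Lemma 5.** *Almost every chain has an open dense set $\mathcal U$ of configurations on which the following holds for every $S$. If*

$$\zeta=\sum_k\nu_kr_k+\sum_{s\in S}W_s(\eta_s)$$

*is orthogonal to every $r_j$, and to $W(t^j,t^j)$ for $j=s+4,\dots,s+8$ and all $s\in S$, then all $\nu_k$ and $\eta_s$ vanish.*

### C. A coordinate with few couplings rotates few links

**Lemma 6.** *Let index $a$ of a frame be coupled to $D$ indices. At any point of $\mathcal U$ in the frame's domain, $\Omega_s(X_a)\ne0$ for at most $180D$ of the links $s\le N-11$.*

*Proof.* Let $e$ be the value of $X_a$ at that point. By Eq. (10), the image of $u\mapsto\nabla_uX_a$ has dimension at most $D$. Let $F$ be its orthogonal complement.

If neither $b$ nor $b'$ is coupled to $a$, then $\mathcal R(X_b,X_{b'})X_a=-\nabla_{[X_b,X_{b'}]}X_a$. For $f\in F$, the bilinear form

$$\Phi_f(u,v)=\langle\mathcal R(u,v)e,f\rangle$$

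thus vanishes when both arguments lie in a fixed subspace of codimension $D$. Its rank is at most $2D$.

Fix $S$, and form the matrix

$$H_{s,j}=\langle W^\perp(e,t^s),\,W^\perp(t^j,t^j)\rangle,$$

with rows $s\in S$ and columns $j=s'+i$, where $s'\in S$ and $4\le i\le8$.

For a fixed offset $i$, consider $f=\sum_{s'\in S}f_{s'}t^{s'+i}$. The condition $f\in F$ imposes at most $D$ linear equations on the coefficients. At most $D$ coefficients vanish on the whole solution space, so some solution has at most $D$ zero coefficients. For this $f$, Eqs. (9) and (11) give

$$\Phi_f(t^s,t^{s'+i})=-f_{s'}H_{s,s'+i}.$$

The columns of $H$ with offset $i$ therefore have rank at most $2D+D$. Summing over the five offsets, $\operatorname{rank}H\le15D$.

Now suppose a combination of the rows, with coefficients $\xi_s$, is zero. Then $\zeta=\sum_s\xi_sW^\perp(e,t^s)$ satisfies the hypotheses of Lemma 5, so $\xi_s\Omega_s(e)=0$ for all $s\in S$. Hence the rows with $\Omega_s(e)\ne0$ are independent, and there are at most $15D$ of them. Summing over the 12 classes gives the claim. ∎

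### D. Links in a long run are rotated by many coordinates

Say that a vector field $X$ *turns* link $j$ if the function $\Omega_j(X)$, or one of its first derivatives, is nonzero at $q_0$. For a frame near $q_0$, let $\kappa_j$ be the number of its fields that turn link $j$. Since the frame spans all joint rates, $\kappa_j\ge1$.

**Lemma 7.** *If joints $i+1,\dots,j$ lie in one run at $q_0$, then $\kappa_i+\kappa_j\ge j-i$.*

*Proof.* Let $n$ be the normal of the run. Suppose $X$ turns neither link $i$ nor link $j$, and let $X^k$ be its joint components. Put $Y_m=\sum_{k=m+1}^jz_kX^k$. Then $Y_i=\Omega_j(X)-\Omega_i(X)$ vanishes at $q_0$ together with its first derivatives.

At $q_0$, we have $n\cdot z_k=0$ for $i<k\le j$. Hence, for $i<m\le j$,

$$0=n\cdot\frac{\partial Y_i}{\partial q_m}=n\cdot(z_m\times Y_m).$$

Both $z_m$ and $Y_m$ are perpendicular to $n$, so $Y_m\parallel z_m$. It follows that $Y_{m-1}=Y_m+z_mX^m$ is also parallel to $z_m$. For $i<m<j$, the vector $Y_m$ is thus parallel to both $z_m$ and $z_{m+1}$, and so is zero. Together with $Y_i=Y_j=0$, this gives $X^k(q_0)=0$ for $i<k\le j$.

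The frame is a basis at $q_0$, so at most $N-(j-i)$ of its fields have this property. ∎

*Proof of the lower bounds in Theorem 1.* Take any frame near $q_0$, and let $\hat P$ be its number of coupled pairs. Consider the finitely many functions $\Omega_j(X_a)$ for which $X_a$ turns link $j$. All are nonzero after a small step from $q_0$ in a generic direction. By continuity and density, they are all nonzero at some point of $\mathcal U$. Applying Lemma 6 there and summing over $a$ gives

$$\sum_{j\le N-11}\kappa_j\le180\,\hat P. \tag{13}$$

Now consider the runs of the first $N-10$ joints, and let $\sigma_2'$ be the sum of their squared lengths. A run of length $\ell$ has $\ell-1$ links between its joints, and these sets of links are disjoint. They contain $k=\lfloor(\ell-1)/2\rfloor$ disjoint pairs at distance $k$. By Lemma 7 and $\kappa_j\ge1$, the run contributes at least $\max(k^2,\ell-1)\ge\ell^2/9$ to Eq. (13). Therefore

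$$\hat P\ge\sigma_2'/1620. \tag{14}$$

Restoring one joint either lengthens a run by one or adds a run of length two. Hence $\sqrt{\sigma_2}\le\sqrt{\sigma_2'}+20$. Since $\sigma_2'\ge4$, this gives $\sigma_2\le121\sigma_2'$ and proves (a). The lower bounds in (b) and (c) follow from $Z\ge P$. ∎

## VI. Computational Cost

Suppose the blocks of Proposition 2 have bounded size, and the joint angles of the current state are known. One forward pass gives the $R^k$ and $p^k$, and one backward pass gives the $h^k$. The derivatives of each $L_k$ then follow by implicit differentiation of a system of bounded size. All structurally nonzero partials of ID, up to any fixed order, can thus be evaluated in $\mathcal O(N)$ arithmetic operations.

Each joint angle depends only on the coordinates in (5). Actuator torques, joint limits, and costs on individual joints therefore add no couplings between coordinates outside the same sets $\mathcal I_k$.

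*Example:* If $N$ is a multiple of six and the six-joint blocks have invertible $G_k$, each $L_k$ involves at most 12 coordinates. Eq. (2) gives at most $288N$ active triples, which is below $N^3$ from $N=18$ onward.

The charts are local, and their size and conditioning are not analyzed here. No run-time measurements are reported. The constant in Eq. (14) has not been optimized, so the lower bound is informative only for long chains.

## VII. Conclusions

For almost every fixed-base serial revolute chain with $N\ge12$, the sparsest contracted Hessian of ID in minimal coordinates has $\Theta(\sigma_2)$ structural nonzeros near each configuration. Its size is governed by runs of coplanar axis directions. Other Jacobian singularities are removed by using a component of the outboard first moment as a coordinate. The full tensor has optimal size $\Theta(N)$ when the runs are bounded, and $\Theta(N^2)$ at flat configurations. For intermediate run patterns, its optimum is only shown to lie between orders $\sigma_2$ and $\sigma_3$. Closing that gap, and treating branched trees and floating bases, remain open.

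## Appendix A. Rank Conditions for the Charts

The map $(c_j)\mapsto(h_j)$ is triangular and invertible. Hence $(z_j,p_j,m_j,h_j,J_j)_j$ are independent parameters on $\mathcal P$.

**Proof of Lemma 3.** Fix 13 consecutive joints. If the claim fails at a placement, then Eq. (6) has a two-dimensional space $\mathcal E\subset\mathbb R^9$ of solutions on which $(\gamma,\alpha,\beta)\mapsto(\alpha,\beta)$ is injective. Two-dimensional subspaces of $\mathbb R^9$ form a family of dimension 14.

Fix such an $\mathcal E$ and a joint $j$. For given $z_j$, Eq. (6) gives two affine equations in $(p_j,h_j)$. Their linear part has rank $2-\delta$, where $\delta$ is the dimension of

$$\{(\gamma,\alpha,\beta)\in\mathcal E:\ z_j\times\alpha=z_j\times\beta=0\}.$$

A nonzero element of this space determines $z_j$ up to sign. Thus $\delta\ge1$ only on a set of directions of dimension at most one, and $\delta=2$ for at most two directions. In each case, the solutions $(z_j,p_j,h_j)$ have codimension at least two.

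The failing placements therefore have codimension at least $2\cdot13-14=12$.

Turning the first joint of the window, or an earlier one, moves the window rigidly and rotates its $h_j$. Turning the last joint, or a later one, adds a common vector to its $h_j$. These operations only rotate $(\alpha,\beta)$ and change $\gamma$. The failing set is thus preserved by all but 11 joints, and rule (G) applies. ∎

**Proof of Lemma 4.** For $j\in B_k$,

$$\frac{\partial\hat n^k}{\partial q_j}=(R^k)^\top(n\times z_j),\qquad \frac{\partial\hat h^{k-1}}{\partial q_j}=(R^{k-1})^\top(z_j\times h_j).$$

The Jacobian therefore has the same rank as the matrix with columns $(z_j,\ z_j\times h_j,\ \chi_j)\in n^\perp\times\mathbb R^3\times\mathbb R$, where $\chi_j=\partial A_k/\partial q_j$. By Eq. (1),

$$A_k=\sum_{i\in B_k}\big[n^\top\hat J_in+2(n\times l_i)\cdot(n\times h_{i+1})\big],$$

so

$$\chi_j=2(n\times z_j)\cdot\Big(\sum_{i\in B_k,\ i\ge j}J_i\Big)n+(\text{terms free of the }J_i).$$

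The partial sums of the $J_i$ can be varied independently, and $n\times z_j\ne0$. On the flat placements with a given normal $n$, the triples $(z_j,h_j,\chi_j)$ for $j\in B_k$ are thus independent parameters, with $z_j$ on a circle.

A nonzero left null vector imposes one nontrivial equation on each triple. Up to scale, such vectors form a family of dimension 5. So rank deficiency has codimension at least $|B_k|-5\ge2$ among flat placements. Flat placements have codimension $N-2$ in $\mathcal P$, which makes the total codimension at least $N$. Joint 1 rotates the whole chain and preserves the failing set. Rule (G) applies with $m=N-1$. ∎

## Appendix B. Proof of Lemma 5

For fixed $S$, the hypotheses form a square linear system in the $N+5|S|$ unknowns $(\nu,\eta)$. Its determinant is a polynomial in the $z_j$, the $p_j$, and the pseudo-inertias.

It suffices to find one point of $(S^2\times\mathbb R^3\times\mathbb R^{10})^N$, physical or not, at which this polynomial is nonzero. It is then nonzero at almost every placement. For almost every chain, the product of the 12 determinants is thus a nonzero analytic function of $q$, and its nonvanishing set is the required $\mathcal U$.

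**Reduction to one link at a time:** Multiply the pseudo-inertia of link $j$ by $\varepsilon^j$. The test fields $r_j$ and $W(t^j,t^j)$ vanish on links before $j$. On link $j$, the second equals $(t^j_j)^2\,z_j\times r_j$. Divide their equations by $\varepsilon^j$ and let $\varepsilon\to0$. Provided $t^j_j\ne0$, the limit system is

$$\langle\zeta,r_j\rangle_j=0\quad(\text{all }j),\qquad \langle\zeta,z_j\times r_j\rangle_j=0\quad(j=s+4,\dots,s+8;\ s\in S). \tag{15}$$

If Eq. (15) has only the zero solution, the determinant is nonzero for small $\varepsilon>0$.

Each $s\in S$ starts a cell of 12 links, which we number locally from 1 to 12. Links 5 to 9 will be unit point masses. Every other link has pseudo-inertia $\operatorname{diag}(1,1,1,0)$, so that $\langle\zeta,\zeta'\rangle_j$ is the Frobenius product of the gradients of the two fields.

We solve Eq. (15) outward from the base. Suppose all earlier unknowns are zero. On a link outside the cells, or on links 10 to 12 of a cell, $\zeta=\nu_jr_j$, and so $\nu_j=0$. It remains to treat links 1 to 9 of one cell.

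**Links 1 to 4:** Let $z_1,z_2,z_3$ be the standard basis and $z_4=-(1,1,1)/\sqrt3$. Let $p_1=p_2=0$ and $p_3=p_4=(1,0,0)$. Up to a nonzero factor, which we absorb into $\eta$, the test motion is $(1,1,1,\sqrt3)$. For $\eta=((a,b,c),u,v)$, Eq. (12) gives

$$\begin{aligned}w_1&=(a,\ b,\ c), & w_2&=(a+u,\ b+u,\ c),\\ w_3&=(a+v,\ b+u+v,\ c+v), & w_4&=\sqrt3\,(a,\ b+u,\ c+v).\end{aligned}$$

The gradient of $w_k\times r_k$ is $z_kw_k^\top-(w_k\cdot z_k)\mathbf 1$, whose skew part has axial vector $\frac12w_k\times z_k$. For $j\le4$, Eq. (15) therefore reads

$$z_j\cdot\sum_{k\le j}\big(\tfrac12w_k\times z_k+\nu_kz_k\big)=0.$$

The first three of these equations give

$$\nu_1=0,\qquad\nu_2=-c/2,\qquad\nu_3=(b-a-u)/2. \tag{16}$$

Next,

$$\sum_{k\le4}z_kw_k^\top=\begin{bmatrix}0&-u&-v\\u&0&-v\\v&v&0\end{bmatrix}$$

is skew-symmetric. On link 4, $\zeta$ is thus a rigid velocity field $\zeta_4$, with angular velocity

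$$\omega=(v,-v,u)+\sum_{k\le4}\nu_kz_k. \tag{17}$$

The fourth equation is $z_4\cdot\omega=0$. It confines $\zeta_4$ to a five-dimensional space $\mathcal V_4$ of rigid velocity fields.

**Links 5 to 9:** On these links, $\zeta$ is the rigid field $\zeta_j=\zeta_{j-1}+\nu_jr_j$. Suppose $\zeta_{j-1}$ is confined to a space $\mathcal V_{j-1}$ of dimension $10-j$. Choose axis $j$ and the location $x_j$ of the point mass so that:

1. $r_j\notin\mathcal V_{j-1}$;
2. the functional $\zeta'\mapsto\zeta'(x_j)\cdot\big(z_j\times r_j(x_j)\big)$ is nonzero on $\mathcal V_{j-1}$;
3. $z_{j-2},z_{j-1},z_j$ are independent.

Rotations about lines span all rigid velocity fields, and $z_j\times r_j(x_j)$ can be any vector at a given $x_j$. Each requirement therefore fails only on a proper algebraic subset of the choices, and all three can be met. Choose axes 10 to 12 to satisfy the third requirement as well. Then $t^j_j=\pm\det[z_{j+1}\ z_{j+2}\ z_{j+3}]\ne0$ for $5\le j\le9$, as assumed in Eq. (15).

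The second requirement implies $r_j(x_j)\ne0$. So the first equation at link $j$ determines $\nu_j$ linearly from $\zeta_{j-1}$. The second equation confines $\zeta_{j-1}$ to a hyperplane of $\mathcal V_{j-1}$. By the first requirement, $\zeta_{j-1}\mapsto\zeta_j$ maps this hyperplane injectively onto a space $\mathcal V_j$ of dimension $9-j$.

Since $\mathcal V_9=0$, injectivity gives $\zeta_4=\dots=\zeta_9=0$ and $\nu_5=\dots=\nu_9=0$.

**Remaining unknowns:** At the point $(1,0,0)$, the fields $r_1,r_3,r_4$ vanish and $r_2=-z_3$. Evaluating $\zeta_4$ there gives

$$0=\big(-(b+u),\ a+u,\ -\nu_2\big).$$

With Eq. (16), this gives $c=0$, $a=b=-u$, and $\nu_3=-u/2$. Eq. (17) then becomes $(v,-v,u/2)+\nu_4z_4=0$. The components of $z_4$ are equal, so $u=v=\nu_4=0$. All unknowns of the cell vanish, which completes the induction. ∎
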